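# On the Trapping of Nesterov's ODE by Generic Non-Conservative Vector Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study spurious long-term behavior of Nesterov's ODE when the driving term is strongly monotone but is not a gradient. Consider the smooth fields whose Jacobian at the equilibrium has real spectrum. In every dimension $n\ge2$, we show that an open and dense set of them have a *trap*: a compact region of phase space, away from the equilibrium, that permanently captures an open set of initial conditions of infinite volume. A generic such field has infinitely many traps. In particular, every smooth strongly convex gradient acquires a trap under a $C^\infty$-small perturbation. The same trap works for every damping that decreases to zero. A $C^1$-small perturbation can also capture solutions that start at rest, as well as Nesterov's algorithm at all small step sizes.

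## I. Introduction

Nesterov's accelerated gradient method [1] is often studied through its continuous-time limit [2],
$$\ddot x+\frac rt\,\dot x+G(x)=0,\qquad x\in\mathbb R^n,\quad t\ge t_0, \tag{1}$$
where the classical choice is $r=3$. If $G$ is the gradient of a strongly convex function, every solution converges to the minimizer. In games and in optimization over directed networks, $G$ is often strongly monotone without being a gradient [3]. It still has a unique zero $x^\star$, which attracts every solution of $\dot x=-G(x)$.

The behavior of (1) is then more delicate. Ochoa, Abdelgalil and Poveda [4] showed that arbitrarily small skew-symmetric terms can destabilize a linear field whose symmetric part has a repeated eigenvalue, and they restored stability by restarting. Paek [5] proved that, for a diagonalizable linear field, all solutions converge exactly when the spectrum is real and nonnegative. Both papers leave nonlinear instability for future work. For constant damping that is large enough, convergence under cocoercive fields is known [6].

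The linear theory suggests that the obstruction is local and easy to detect. A real simple spectrum survives small perturbations, and when the spectral test fails, solutions grow exponentially. This leads to the question studied here: can the non-conservative part of a field that passes the spectral test hold an open set of solutions in bounded motion forever, and is this exceptional or typical?

Our first contribution shows that it is typical. We identify regions, called traps, that capture solutions for every damping that decreases to zero (Theorem 3.2). For every $n\ge2$, we prove that traps occur on an open and dense subset of the strongly monotone fields with real spectrum at $x^\star$, and that generically there are infinitely many (Theorem 4.2 and Corollary 4.3). Thus no smooth strongly convex gradient makes (1) robustly globally convergent, even in the $C^\infty$ topology.

Our second contribution concerns the usual initialization at rest. Any such field has a $C^1$-small perturbation whose trap captures an open set of starting points, for both the ODE and the algorithm (Theorem 5.1 and Corollary 5.2). The known attracting cycle of the heavy-ball method [7] is caused by the step size, whereas these traps persist as the step size tends to zero.

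Several ideas come from conservative dynamics. Without damping, (1) describes a curl force, whose flow preserves phase volume [8]. Volume-preserving maps have robust invariant tori of codimension one [9]–[11], which arise near suitable singularities of divergence-free fields [12]. Weak dissipation is known to turn the islands of conservative maps into attractors [13]. We control jets of a return map in the spirit of [14], and rescale near a resonance as in [15], [16]. The main difficulty is that we may perturb only a force depending on position, while the torus must have codimension one in phase space.

Section II fixes notation. Section III proves that traps capture solutions, and Section IV that they are generic. Section V treats starts from rest, and Section VI concludes.

## II. Preliminaries

Throughout, $n\ge2$, $\mathbb T=\mathbb R/\mathbb Z$, and smooth means $C^\infty$. The norm $\|R\|_{C^k}$ is the supremum over $\mathbb R^n$ of the derivatives of order at most $k$. We give the smooth vector fields the complete metric $\sum_k2^{-k}\min\{1,\|G-G'\|_{C^k}\}$.

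Let $\mathscr M$ be the open set of globally Lipschitz, strongly monotone smooth fields. Let $\mathscr M_{\mathbb R}$ be the relatively closed subset on which $DG(x^\star)$ has only real, hence positive, eigenvalues. It contains every gradient in $\mathscr M$. Both sets are Baire spaces.

We write $y=(x,v)$ for the state. The undamped field $X(y)=(v,-G(x))$ is divergence-free, and $\Phi_t$ denotes its flow. For a function $s$, we write $Xs=\langle\nabla s,X\rangle$.

A *KAM torus* of a map $F$ in dimension $m+1$ is a smooth embedding $\Gamma$ of $\mathbb T^m$ such that $F(\Gamma(\psi))=\Gamma(\psi+\alpha)$ with $\alpha$ Diophantine. We use one special case of the persistence theorem of Cheng–Sun [9], Xia [10] and Herman. The smooth version is Herman's; see [11].

**Theorem 2.1 (Codimension-One Tori).** Let $\ell(s)=(s,s^2,\dots,s^m)$ and $F_0(\psi,s)=(\psi+\ell(s),s)$. Let $F:\mathbb T^m\times[-1,1]\to\mathbb T^m\times\mathbb R$ be a smooth volume-preserving embedding with zero flux, meaning that the signed volume between $\mathbb T^m\times\{0\}$ and its image vanishes. If $F$ is sufficiently $C^\infty$-close to $F_0$, then $F$ has a KAM torus. $\square$

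A smooth volume-preserving embedding of a compact convex body is a *KAM map* if every such embedding in some $C^\infty$-neighborhood of it has a KAM torus. By definition, this property is open.

We also use the convergence of Euler's method. If $P_h=\mathrm{id}+h(\mathcal V+o(1))$ as $h\to0$, and $k_hh\to\Theta$, then $P_h^{k_h}$ converges to the time-$\Theta$ map of $\mathcal V$ on its domain. Here and in Section IV, limits and error terms for families of maps hold in every $C^k$ norm on compact sets.

**Definition 2.2 (Traps).** A *trap* of $G$ is a compact region $\mathcal N\subset\mathbb R^{2n}$ bounded by a smoothly embedded $(2n-1)$-torus that is invariant under $\Phi_t$, and on which $\Phi_t$ is smoothly conjugate to a linear flow with rationally independent frequencies. A curve is *captured* by $\mathcal N$ if it lies in $\mathcal N$ for all large times. $\square$

## III. Capture under Weak Damping

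**Lemma 3.1.** A trap contains no point with $v=0$. $\square$

*Proof.* The reflection $\sigma(x,v)=(x,-v)$ satisfies $\sigma\circ\Phi_t=\Phi_{-t}\circ\sigma$. Suppose that $\partial\mathcal N$ contains a fixed point of $\sigma$, and take it as the origin of the angle coordinates. Then $\sigma$ acts as $\psi\mapsto-\psi$ on the dense orbit of this point, and hence on the whole torus. So $-1$ is an eigenvalue of $\sigma$ with multiplicity at least $2n-1>n$, a contradiction. The connected unbounded set $\{v=0\}$ therefore misses $\partial\mathcal N$ and lies outside $\mathcal N$. ∎

The next theorem includes a Jacobian damping term and an error term, which are needed for the algorithm.

**Theorem 3.2.** Let $\mathcal N$ be a trap of $G\in\mathscr M$, and let $K\subset\operatorname{int}\mathcal N$ be compact. There exist $c,\delta_0>0$ with the following property. Let $\gamma$ be positive, nonincreasing and $C^1$ on $[T,\infty)$, let $h\ge0$, and suppose that $\gamma(T)+h\le\delta_0$. Let $y$ be a continuous, piecewise $C^1$ curve with $y(T)\in K$ that satisfies
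$$\big|\dot y-X(y)+\big(0,\ \gamma(t)v+h\,DG(x)v\big)\big|\le c\,(\gamma(t)+h) \tag{2}$$
as long as it has not left $\mathcal N$. Then $y(t)\in\operatorname{int}\mathcal N$ for all $t\ge T$. $\square$

*Proof.* *Step 1 (A Defining Function):* Choose a smooth function $s$ that is negative inside $\mathcal N$, positive outside, and has $\nabla s\neq0$ on $\partial\mathcal N$. The linear flow on $\partial\mathcal N$ has a smooth positive invariant probability measure $m$. After multiplying $s$ by a positive function, we may assume that $dS/|\nabla s|=m$, where $dS$ is surface measure.

Since $\partial\mathcal N$ is invariant, $Xs=as$ for a smooth function $a$. Write the volume form near $\partial\mathcal N$ as $ds\wedge\mu$, so that $\mu$ restricts to $m$. At points of $\partial\mathcal N$,
$$0=\mathcal L_X(ds\wedge\mu)=a\,ds\wedge\mu+ds\wedge\mathcal L_X\mu .$$
The last term vanishes because $m$ is invariant. Hence $a=0$ on $\partial\mathcal N$, and $Xs=O(s^2)$.

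*Step 2 (Averaging the Damping):* Let $D_1=(0,-v)$ and $D_2=(0,-DG(x)v)$. Their divergences, $-n$ and $-\operatorname{tr}DG$, are negative. By the divergence theorem,
$$\int_{\partial\mathcal N}D_is\,dm=\int_{\mathcal N}\operatorname{div}D_i<0,\qquad i=1,2 .$$
On the torus, every trigonometric polynomial with zero mean has the form $X\chi$. Approximating $D_is$ uniformly by trigonometric polynomials, we obtain smooth functions $\chi_i$ and a constant $c_0>0$ with
$$D_is+X\chi_i\le-c_0\quad\text{on }\partial\mathcal N .$$
Extend the $\chi_i$ to bounded smooth functions on $\mathbb R^{2n}$, and add constants to make them nonnegative.

*Step 3 (The Barrier):* Put $V=s+\gamma(t)\chi_1+h\chi_2$ and $\delta=\gamma(t)+h$. Note that $V<0$ implies $y\in\operatorname{int}\mathcal N$. For small $\delta_0$, we have $V<0$ at time $T$.

Suppose that $V$ vanishes at some first time. Then $-C\delta\le s\le0$, so $y$ is within $O(\delta)$ of $\partial\mathcal N$. Since $\dot\gamma\chi_1\le0$, the left derivative of $V$ satisfies
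$$\dot V\le Xs+\gamma\,(D_1s+X\chi_1)+h\,(D_2s+X\chi_2)+C(\delta^2+c\delta)\le-c_0\delta+C'(\delta^2+c\delta).$$
This is negative when $c$ and $\delta_0$ are small, a contradiction. ∎

**Corollary 3.3.** Let $\mathcal N$ be a trap of $G\in\mathscr M$, and let $\gamma\in C^1([t_0,\infty))$ be positive and decrease to zero. For the equation $\ddot x+\gamma(t)\dot x+G(x)=0$, the initial conditions captured by $\mathcal N$ contain a nonempty open set. This set has infinite volume if $\int^\infty\gamma=\infty$, as in (1). Along a captured solution, $x(t)$ is bounded and has no limit. $\square$

*Proof.* Let $K\subset\operatorname{int}\mathcal N$ be a closed ball. For large $T$, Theorem 3.2 applies to all solutions with $y(T)\in\operatorname{int}K$. By Liouville's formula, their initial conditions form an open set of volume $\operatorname{vol}(K)\exp(n\int_{t_0}^T\gamma)$. Take the union over $T$.

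Along a captured solution $\ddot x$ is bounded, so convergence of $x$ would imply $\dot x\to0$. This contradicts Lemma 3.1. ∎

## IV. Genericity of Traps

We first construct a model system with robust tori. Its special form will allow us to reproduce it using only a positional force. Let $d=n-1$.

**Lemma 4.1.** There exist a polynomial map $f:\mathbb R^{d+1}\to\mathbb R^d$, a linear form $L$ and a time $\Theta>0$ such that the time-$\Theta$ map of
$$\dot\phi=u,\qquad\dot u=f(\phi,e),\qquad\dot e=L\phi,\qquad(\phi,u,e)\in\mathbb R^d\times\mathbb R^d\times\mathbb R, \tag{3}$$
is a KAM map on some compact convex body. $\square$

*Proof.* *Step 1 (A Symmetric Polynomial Field):* Use coordinates $(z,E)\in\mathbb C^d\times\mathbb R$, put $a_j=|z_j|^2$, and consider fields of the form
$$\dot z_j=c_j(a,E)z_j,\qquad\dot E=C(a,E),\qquad\partial_EC=-2\sum_j\partial_{a_j}(a_j\operatorname{Re}c_j). \tag{4}$$
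The last identity says that the field is divergence-free.

The torus $\mathbb T^d$ embeds, by repeated revolution, in the orthant $(0,\infty)^{d+1}$ of the variables $(a,E)$. A tubular neighborhood, together with the angles $\arg z_j$, gives coordinates $(\psi,s)\in\mathbb T^{2d}\times[-2,2]$ on a shell in $\mathbb C^d\times\mathbb R$. Reparametrize the normal segments so that volume is a constant multiple of $d\psi\,ds$.

Let $\chi$ be smooth, supported in $(-2,2)$, and equal to $1$ on $[-1,1]$. The field $\dot\psi=\chi(s)\ell(s)$, $\dot s=0$ has the form (4), with $c_j$ and $C$ compactly supported in the orthant. By Theorem 2.1, its time-one map is a KAM map on a ball containing the shell. The flux condition holds for nearby maps because $\{s=0\}$ and its image bound regions of equal volume.

Approximate the $c_j$ by polynomials, and recover $C$ by integrating the last identity in (4) from $E=0$. This gives a polynomial field $Z$ of the form (4) whose time-one map is still a KAM map.

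*Step 2 (Realization as an Average):* Write $z=u+iq$ and $e=E-\sum_ju_j$. Given real polynomials $g_j(q,e)$, let
$$Y_g=\sum_jg_j\,(\partial_{u_j}+\partial_E).$$
This field is divergence-free. Its average over independent rotations of the $z_j$ is a polynomial field of the form (4), with
$$a_jc_j=\langle\bar z_jg_j\rangle,\qquad C=\sum_j\langle g_j\rangle,$$
where brackets denote the rotation average. Let $\beta$ be a multi-index and $k\ge0$. Taking only one $g_j$ to be nonzero and using parity, we find:

- For $g_j=q^{2\beta}e^{k+1}$, the polynomial $c_j$ is real. Its leading term in $E$ is a nonzero multiple of $a^\beta E^k$.
- For $g_j=q_jq^{2\beta}e^k$, the polynomial $c_j$ is imaginary. Its leading term in $E$ is a nonzero multiple of $ia^\beta E^k$.
- For $g_j=q^{2\beta}$, we have $c_j=0$, and $C$ is a nonzero multiple of $a^\beta$.

By induction on $k$, the first two families produce arbitrary polynomials $c_1,\dots,c_d$. These determine $C$ up to a polynomial in $a$, which the third family supplies. Hence some $Y_g$ has average $Z$.

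*Step 3 (Averaging in Time):* Choose positive integers $\nu_j$ such that $m\cdot\nu\ne0$ for all $m\in\mathbb Z^d$ with $0<|m|_\infty\le\deg g+1$. For an integer $N$, consider
$$\dot z_j=i\nu_jz_j+\frac{g_j}{2\pi N},\qquad\dot E=\frac1{2\pi N}\sum_jg_j .$$
By the choice of $\nu$, the time average of $Y_g$ along the linear flow equals its rotation average. The time-$2\pi$ map is therefore $\mathrm{id}+Z/N+O(N^{-2})$. For large $N$, its $N$-th iterate is a KAM map.

In the coordinates $\phi_j=q_j/\nu_j$, $u$, $e$, this system is (3), with $f_j=-\nu_j^2\phi_j+g_j/(2\pi N)$ and $L\phi=\sum_j\nu_j^2\phi_j$. ∎

We can now state the first main result.

**Theorem 4.2.** Let $G\in\mathscr M_{\mathbb R}$, $k\in\mathbb N$ and $\varepsilon>0$. There is a smooth field $R$, supported in $\{|x-x^\star|<\varepsilon\}$, with $R(x^\star)=0$ and $\|R\|_{C^k}<\varepsilon$, such that:

(i) $G+R\in\mathscr M_{\mathbb R}$, and its Jacobian at $x^\star$ has simple eigenvalues;

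(ii) every field in a neighborhood of $G+R$ in $\mathscr M$ has a trap contained in the $\varepsilon$-ball around its equilibrium in phase space. $\square$

*Proof.* Take $f,L,\Theta$ from Lemma 4.1, and fix an integer $M\ge\max\{k,\,4,\,3\deg f+3\}$. Assume that $x^\star=0$. Each polynomial added to $G$ below is multiplied by a fixed cutoff that equals $1$ near the origin and is supported in the $\varepsilon$-ball.

*Step 1 (Normal Form):* Put $DG(0)$ in triangular form and perturb its diagonal. We can arrange that its eigenvalues are $\omega_j^2$, where
$$\omega\in\mathbb Q_{>0}^n,\qquad m\cdot\omega\ne0\quad\text{for all }m\in\mathbb Z^n\text{ with }0<|m|_\infty\le2M+1. \tag{5}$$
These eigenvalues are distinct, so a linear change of $x$ makes $DG(0)$ diagonal. We fix this change before choosing the remaining perturbations.

Now let the linear part vary, setting $G(x)=\operatorname{diag}(\lambda_j^2)x+H(x)$ with $\lambda$ near $\omega$ and $H(x)=O(|x|^2)$. In the variables $w_j=\lambda_jx_j-iv_j$, the undamped system is
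$$\dot w_j=i\lambda_jw_j+iH_j(x).$$
Its Taylor coefficients in $(w,\bar w)$ are imaginary. By (5), the Poincaré–Dulac procedure removes from the $j$-th equation all monomials of degrees $2$ through $2M$, except those of the form $w_j\prod_l|w_l|^{2\beta_l}$. The substitutions depend smoothly on $\lambda$ and have real coefficients, so the coefficients of the field remain imaginary.

Rescale $x=\rho\xi$, and write the normalized variables as $w_j=\rho\sqrt{I_j}\,e^{i\theta_j}$. Near $I=\mathbf 1=(1,\dots,1)$, we obtain
$$\dot I=O(\rho^{2M}),\qquad\dot\theta=\Omega(\lambda,\rho^2I)+O(\rho^{2M}),\qquad\Omega(\lambda,I)=\lambda+B(\lambda)I+O(|I|^2).$$
The change of variables $(\xi,\dot\xi)\mapsto(I,\theta)$ is smooth in $(\lambda,\rho)$, including at $\rho=0$.

Adding $\tau x_j^3$ to each $G_j$ adds $\tau\operatorname{diag}(3/(8\omega_j^3))$ to $B(\omega)$. By choosing a suitable small $\tau$, we may assume that $B(\omega)$ is invertible. Finally, the implicit function theorem gives a smooth $\lambda(\rho)$ with $\lambda(0)=\omega$ and $\Omega(\lambda(\rho),\rho^2\mathbf 1)=\omega$. We use this value of $\lambda$.

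*Step 2 (Control of the Return Map):* Let $\mathcal T$ be the least positive number with $\omega\mathcal T\in2\pi\mathbb Z^n$, and choose $\theta^*$ as in Lemma A.1. On the section $\theta_n=\theta_n^*$, use the coordinates $I$ and $\phi_j=\theta_j-\theta_j^*$ for $j\le d$. Follow each orbit until $\theta_n$ has advanced by $\omega_n\mathcal T$.

Up to $O(\rho^{2M})$, this leaves $I$ unchanged and increases $\phi_j$ by
$$\mathcal T\big(\omega_n\Omega_j/\Omega_n-\omega_j\big)=:\rho^2u_j(I,\rho).$$
The function $u$ is smooth and $u(\mathbf 1,\rho)=0$. Moreover,
$$u(I,0)=\mathcal T\,\Pi B(\omega)(I-\mathbf 1),\qquad(\Pi p)_j=p_j-\omega_jp_n/\omega_n ,$$
and this affine map has rank $d$. Complete it to a coordinate system by a linear function $e$ of $I-\mathbf 1$. Then $\zeta=(\phi,u,e)$ are coordinates on the section, valid in a neighborhood of $0$ that is independent of small $\rho$.

Add to the rescaled force a finite sum $\sum_lb_lR_l(\xi)$, where each $R_l$ is smooth and compactly supported away from $0$. The return map is smooth in $(\zeta,\rho,b)$, and so
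$$P(\zeta)=(\phi+\rho^2u,\ u,\ e)+Y_\rho(\zeta)b+O(|b|^2+\rho^{2M}) \tag{6}$$
for a matrix $Y_\rho(\zeta)$ that is smooth in $(\zeta,\rho)$.

At $\rho=0$ we have $I_j=\omega_j^2\xi_j^2+\dot\xi_j^2$. The first-order change of $I_j$ caused by $R_l$ is therefore
$$-2\int_0^{\mathcal T}R_{l,j}(\xi(t))\,\dot\xi_j(t)\,dt,$$
taken along the harmonic motion. It involves only the $j$-th component of $R_l$.

Consider the linear map that sends $b$ to the degree-$M$ Taylor polynomials, at $\zeta=0$, of the $(u,e)$-components of $Y_\rho b$. By Lemma A.1, we can fix finitely many $R_l$ that make this map onto at $\rho=0$. It then has a uniformly bounded right inverse for small $\rho$. Choose $b=b(\rho)$ so that the $u$- and $e$-polynomials are, respectively,
$$\rho^{2M-1}f(\phi/\rho,\ e/\rho^3)\qquad\text{and}\qquad\rho^{M+2}L\phi. \tag{7}$$
Since $M\ge3\deg f+3$, we have $b=O(\rho^{M+2})$.

In the original scale, the added force is $\rho\sum_lb_lR_l(x/\rho)$. Its support shrinks to the origin, and its $C^k$ norm is $O(\rho^{M+3-k})$. The total perturbation therefore has the required size for small $\rho$, and (i) holds.

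*Step 3 (Rescaling):* We have not controlled the $\phi$-component of $Y_\rho b$, but the following scaling makes it negligible. Let
$$\Lambda(\phi,u,e)=(\rho\phi,\ \rho^{M-1}u,\ \rho^3e),$$
and evaluate (6) at $\Lambda\zeta$ for $\zeta$ in a compact set.

The $\phi$-component changes by $\rho^{M+1}u+O(\rho^{M+2})$. The other components change by the polynomials (7), with error $O(|b|\rho^{M+1}+|b|^2+\rho^{2M})=O(\rho^{2M})$. Dividing by the three scale factors gives
$$\Lambda^{-1}\circ P\circ\Lambda=\mathrm{id}+\rho^M\big(\mathcal V+O(\rho)\big),$$
where $\mathcal V$ is the field (3). Hence the iterate of order $\lfloor\Theta\rho^{-M}\rfloor$ converges to the KAM map of Lemma 4.1 as $\rho\to0$.

The map $P$ preserves the flux of phase volume through the section. This measure has a positive density that is smooth in $(\zeta,\rho,b)$. After rescaling by $\Lambda$ and normalizing, the density $\varrho$ tends to $1$. Replacing the coordinate $e$ by $\int_0^e\varrho\,de'$ is a change of variables that tends to the identity and makes the iterate volume preserving. The iterate is thus a KAM map for small $\rho$.

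Fix such a $\rho$, along with the section and the number of iterates. The resulting volume-preserving map depends continuously on the force. It therefore has a KAM torus for every nearby field in $\mathscr M$.

*Step 4 (From the Torus to a Trap):* For any such field, we have an embedding $\Gamma$ of $\mathbb T^{2d}$ in the section and a smooth function $\tau>0$ with $\Phi_{\tau(\psi)}\Gamma(\psi)=\Gamma(\psi+\alpha)$. Let $\bar\tau$ be the mean of $\tau$. Since $\alpha$ is Diophantine, the equation
$$\tau(\psi)-\bar\tau=\eta(\psi)-\eta(\psi+\alpha)$$
has a smooth solution $\eta$. Define
$$\iota(\psi,s)=\Phi_{s\bar\tau+\eta(\psi-s\alpha)}\,\Gamma(\psi-s\alpha).$$
This map is $1$-periodic in $s$. It is an immersion of $\mathbb T^{2n-1}$, because the flow is transverse to the section. It carries the linear flow with frequency vector $(\alpha,1)/\bar\tau$ to $\Phi_t$.

If $\iota(p)=\iota(q)$, then $\iota(p+g)=\iota(q+g)$ for all $g$ in a dense one-parameter subgroup, and hence for all $g$. The fibers of $\iota$ are therefore the cosets of a closed subgroup, which is finite because $\iota$ is an immersion. The quotient is an embedded invariant torus with a minimal linear flow.

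By the Jordan–Brouwer theorem, this torus bounds a trap. The torus lies within $O(\rho)$ of the equilibrium, and so does the trap. ∎

**Corollary 4.3.**

(a) The fields with a trap contain an open and dense subset of $\mathscr M_{\mathbb R}$.

(b) Every field in a residual subset of $\mathscr M_{\mathbb R}$ has infinitely many pairwise disjoint traps that accumulate at $(x^\star,0)$.

(c) For every $G$ in an open and dense subset of $\mathscr M$, and all $r,t_0>0$, the initial conditions from which (1) does not converge to $(x^\star,0)$ have infinite Lebesgue measure. $\square$

*Proof.* Let $\mathscr O_j$ be the interior in $\mathscr M$ of the set of fields with a trap in the $1/j$-ball around the equilibrium. By Theorem 4.2, $\mathscr O_j\cap\mathscr M_{\mathbb R}$ is dense in $\mathscr M_{\mathbb R}$. This proves (a).

By Lemma 3.1, each trap has positive distance from the equilibrium. So (b) holds on $\mathscr M_{\mathbb R}\cap\bigcap_j\mathscr O_j$.

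For (c), take $\mathscr O_1\cup(\mathscr M\setminus\mathscr M_{\mathbb R})$. On $\mathscr O_1$, apply Corollary 3.3. Outside $\mathscr M_{\mathbb R}$, make (1) autonomous by adding $\gamma=r/t$, with $\dot\gamma=-\gamma^2/r$. A non-real eigenvalue of $DG(x^\star)$ gives an unstable direction at $(x^\star,0,0)$. Every convergent solution eventually lies in a local center-stable manifold. This manifold is a graph over a proper subspace containing the $\gamma$-axis, so its slices at fixed $\gamma$ are null sets. Pulling these slices back from integer times shows that the convergent initial conditions form a null set. ∎

**Remark 4.4.** Linearization does not detect these traps. If the spectrum is simple and positive, the transition matrix of the linearized equation from time $s$ to time $t$ is $O((s/t)^{r/2})$. For $r>2$, variation of constants and the integrability of $s^{-r/2}$ show that the equilibrium still attracts a neighborhood, for each fixed $t_0$. The hypothesis $n\ge2$ is necessary, since every scalar field is a gradient. $\square$

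## V. Capture from Rest

By Lemma 3.1, a momentum reset of the kind used in [3], [4] removes the state from every trap. A solution that starts at rest can nevertheless enter a trap later. We now allow $t_0=0$, as in [2]. In all cases, a solution from rest is the solution of
$$\dot x(t)=-\int_{t_0}^t(s/t)^r\,G(x(s))\,ds,\qquad x(t_0)=x_0. \tag{8}$$

**Theorem 5.1.** Let $G\in\mathscr M_{\mathbb R}$, $r\ge3$, $t_0\ge0$ and $\varepsilon>0$. There exist a smooth field $R$ supported in $\{|x-x^\star|<\varepsilon\}$, with $R(x^\star)=0$ and $\|R\|_{C^1}<\varepsilon$, and a nonempty open subset $U$ of that ball, such that a trap of $G+R$ captures every solution from rest with $x_0\in U$. $\square$

*Proof.* After a localized $C^1$-small perturbation and an affine change of coordinates, $G(x)=Qx$ near $x^\star=0$, with $Q=\operatorname{diag}(\omega_j^2)$. It suffices to treat the linear field $Qx$ and to find a smooth perturbation that vanishes at $0$ and has arbitrarily small Lipschitz constant. Indeed, we can cut it off outside a large ball containing the trap and the captured solutions, which increases that constant by a bounded factor. A dilation then moves the construction into the region where $G=Qx$.

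By Theorem 4.2, there is a small compactly supported $R_0$ such that $Qx+R_0$ has a trap $\mathcal N$. Fix a closed ball $K\subset\operatorname{int}\mathcal N$ and a small $\bar\mu\in(0,\min_j\omega_j^2]$. Choose $t_1>t_0$ so that the solution from rest of
$$\ddot\varphi+\tfrac rt\dot\varphi+(\omega_j^2+\mu)\varphi=0,\qquad\varphi(t_0)=1, \tag{9}$$
satisfies $\varphi\ge\frac12$ on $[t_0,t_1]$, for all $j$ and all $\mu\in[0,\bar\mu]$.

*Step 1 (Captured Solutions from Far Away):* We use the norm $\|y\|^2=\langle x,Qx\rangle+|v|^2$, which does not increase along the linear equation. The flow from $t_1$ to $T$ multiplies volume by $(t_1/T)^{rn}$. Hence the equation with field $Qx+R_0$ has a solution $y_T$ such that
$$y_T(T)\in\operatorname{int}K,\qquad A_T:=\|y_T(t_1)\|\ge c_1T^{r/2}.$$
For large $T$, this solution stays in $\mathcal N$ after time $T$.

Since $R_0$ is bounded, $y_T$ differs by $O(T)$ on $[t_1,T]$ from the linear solution with the same state at $t_1$. After time $T$, both solutions are $O(T)$. As $T=o(A_T)$, a subsequence of $y_T/A_T$ converges uniformly on $[t_1,\infty)$ to a nonzero solution $\bar y=(\bar x,\dot{\bar x})$ of the linear equation.

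*Step 2 (Shifting the Phases):* We modify the force at large amplitudes so that $\bar y$ is reached from rest at a large time $t_2$. Modes in which $\bar y$ vanishes need no modification. Consider any other mode, and drop its index.

Put $\delta=2\|\bar y(t_2)\|/\omega$, so that $|\bar x(t)|\le\delta/2$ for $t\ge t_2$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $[-1,1]$ and equals $1$ outside $(-2,2)$. For $\mu\in[0,\bar\mu]$, solve
$$\ddot x+\tfrac rt\dot x+\big(\omega^2+\mu\chi(x/\delta)\big)x=0 \tag{10}$$
backward from $\bar y(t_2)$. The added force has Lipschitz constant $O(\bar\mu)$, independently of $\delta$.

The potential $J$ of (10), with $J(0)=0$, satisfies $\frac12\omega^2x^2\le J\le\omega^2x^2\le xJ'$. As in [2], the function
$$\mathcal E=t^2J+\tfrac12\big((r-1)x+t\dot x\big)^2$$
is nonincreasing, since $\dot{\mathcal E}=2tJ-(r-1)txJ'\le0$. Also $\mathcal E(t_2)\ge c_2t_2^2\delta^2$. For each fixed $t_*>t_1$, it follows that
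$$\|y(t)\|/\delta\to\infty\quad\text{as }t_2\to\infty,\quad\text{uniformly in }\mu\text{ and }t\in[t_1,t_*]. \tag{11}$$

Set $W=t^{r/2}x$, and let $\vartheta$ be the polar angle of $(\omega W,-\dot W)$. Then
$$\dot\vartheta=\omega+\frac1\omega\Big(\mu\chi(x/\delta)-\frac{r(r-2)}{4t^2}\Big)\cos^2\vartheta .$$
The value $\vartheta(t_2)$ does not depend on $\mu$. Therefore
$$\vartheta(t_1)\big|_{\mu=0}-\vartheta(t_1)\big|_{\mu=\bar\mu}=\frac{\bar\mu}\omega\int_{t_1}^{t_2}\chi(x/\delta)\cos^2\vartheta\,dt+O(1),$$
where the integrand is taken at $\mu=\bar\mu$.

By (11), the integrand equals $\cos^2\vartheta+o(1)$ on each fixed interval $[t_1,t_*]$. Since $\omega/2\le\dot\vartheta\le2\omega$ for large $t$, the integral tends to infinity with $t_2$. Thus $\vartheta(t_1)$ changes by more than $2\pi$ as $\mu$ ranges over $[0,\bar\mu]$. The corresponding angle for the solution $\varphi$ of (9) stays in $(-\pi/2,\pi/2)$.

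For some $\mu$, the two angles therefore agree modulo $\pi$, and $y(t_1)=\kappa\,(\varphi,\dot\varphi)(t_1)$ for a real $\kappa$. By (11), $|\kappa|\ge4\delta$ when $t_2$ is large. Hence $\kappa\varphi$ solves (10) on $[t_0,t_1]$, and it continues our solution back to rest.

Fix one $t_2$ that works for all nonzero modes. We obtain a separable gradient field $\nabla\hat J=Qx+S$ and a solution $\hat x$ from rest, with $\hat x(t_0)=\hat x_0\ne0$, that equals $\bar x$ for $t\ge t_2$.

*Step 3 (Exact Connection):* The variational equation along $\hat x$ splits into scalar equations. Let $\varphi_j$ be their solutions from rest with $\varphi_j(t_0)=1$. Choose $t_3\in(t_0,t_1)$ so that all $\varphi_j$ are positive on $[t_0,t_3]$.

The energy $E_3$ of $\hat x$ at time $t_3$ is less than $\hat J(\hat x_0)$, and $\hat J(\hat x(t))\le E_3$ for $t\ge t_3$. Choose a smooth $\beta\ge0$ with $\beta(\hat x_0)>0$ and compact support in $\{\hat J>E_3\}$. For $p\in\mathbb R^n$, let $\Xi(x_0,p)$ be the state at $t_2$ of the solution from rest for the field $Qx+S+\beta(x)p$.

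The derivative of $\Xi$ at $(\hat x_0,0)$ is invertible. To see this, let $\eta$ be the variation of the solution in a direction $(\eta(t_0),p)$. Its Wronskian with $\varphi_j$ satisfies
$$t_2^r\,(\varphi_j\dot\eta_j-\dot\varphi_j\eta_j)(t_2)=-p_j\int_{t_0}^{t_3}t^r\varphi_j\,\beta(\hat x)\,dt,$$
and the integral is positive. If $\eta$ and $\dot\eta$ vanish at $t_2$, then $p=0$, and hence $\eta\equiv0$.

Now add the field $A_T^{-1}R_0(A_Tx)$. It has the same Lipschitz constant as $R_0$ and tends uniformly to zero. The corresponding maps $\Xi_T$ converge locally uniformly to $\Xi$. By Brouwer degree, there are points $(x_0,p)\to(\hat x_0,0)$ with $\Xi_T(x_0,p)=y_T(t_2)/A_T$.

For large $T$, the set $\mathcal N/A_T$ and the curve $y_T(t)/A_T$, $t\ge t_2$, have positions outside the supports of $S$ and $\beta$. Thus $\mathcal N/A_T$ is a trap of the full field, and the solution from rest at $x_0$ lies in $\operatorname{int}K/A_T$ at time $T$. The same holds for all starting points in a bounded open set $U$. The threshold $\delta_0$ of Theorem 3.2 is unchanged by dilation, so we finish by taking $T>r/\delta_0$. ∎

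**Corollary 5.2.** Take $r=3$ and $t_0=0$ in Theorem 5.1, and let $\tilde G=G+R$. After shrinking $U$, there is $h_0>0$ such that Nesterov's algorithm
$$x_{k+1}=z_k-h^2\tilde G(z_k),\qquad z_0=x_0,\qquad z_k=x_k+\frac{k-1}{k+2}(x_k-x_{k-1})\quad(k\ge1)$$
has bounded, nonconvergent iterates for every $x_0\in U$ and every $h\in(0,h_0)$. $\square$

*Proof.* Write $G$ for $\tilde G$. Put $p_k=(x_k-x_{k-1})/h$ and $v_k=p_k-\frac h2G(x_k)$. For $k\ge1$, the recursion gives
$$p_{k+1}=-h\sum_{i=1}^k\frac{i(i+1)(i+2)}{k(k+1)(k+2)}\,G(z_i).$$
The weights equal $(i/k)^3+O(1/k)$. Comparison with (8) and the discrete Gronwall inequality give $(x_k,v_k)=y(kh)+O(h)$ on bounded time intervals. Let $T$ be the capture time from the preceding proof, and shrink $U$ to a relatively compact open subset. For small $h$, the state at $k=\lceil T/h\rceil$ lies in the compact set to which Theorem 3.2 was applied.

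Let $\gamma(t)=3/(t+2h)$, so that $\frac{k-1}{k+2}=1-h\gamma(kh)$, and put $\delta=\gamma(kh)+h$. While $(x_k,v_k)$ is in the trap, Taylor expansion gives
$$x_{k+1}=x_k+hv_k-\tfrac{h^2}2G(x_k)+O(h^2\delta),$$
$$v_{k+1}=v_k-\tfrac h2\big(G(x_k)+G(x_{k+1})\big)-h\big(\gamma(kh)v_k+hDG(x_k)v_k\big)+O(h^2\delta).$$
The exact solution of $\dot y=X(y)-(0,\gamma v+hDG(x)v)$ satisfies the same expansions over a step of length $h$.

Join consecutive states by this exact solution plus a correction that is linear in time. The left side of (2) is then $O(h\delta)$, so Theorem 3.2 applies for small $h$. The states remain in the trap. If $x_k$ converged, the recursion would give $p_k\to0$ and $G(x_k)\to0$. Then $v_k\to0$, contradicting Lemma 3.1. ∎

**Remark 5.3.** The $C^1$ norm in Theorem 5.1 cannot be replaced by the $C^2$ norm. If $DG(x^\star)$ has simple spectrum, the attracted neighborhood in Remark 4.4 can be chosen uniformly over all $C^2$-nearby fields, and it contains the starts from rest near $x^\star$. $\square$

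## VI. Conclusions and Future Directions

For strongly monotone fields in dimension at least two, the spectral test for Nesterov's ODE does not extend to a global nonlinear test. An open and dense set of the fields that pass it sustain bounded oscillations from open sets of initial conditions, for every damping that decreases to zero.

The construction is qualitative. The traps it produces may be extremely small, and we do not estimate the probability of capture. We also leave open whether the perturbation can be taken divergence-free, and whether a $C^\infty$-generic field captures some solutions that start at rest.

## Appendix A. An Auxiliary Lemma

**Lemma A.1.** Let $\omega$ satisfy (5), and let $\mathcal T$ be the least positive number with $\omega\mathcal T\in2\pi\mathbb Z^n$. For $(\phi,I)\in\mathbb R^d\times\mathbb R^n$ near $(0,\mathbf 1)$, set $\phi_n=0$ and
$$\xi_i(t)=\omega_i^{-1}\sqrt{I_i}\,\cos(\theta_i^*+\phi_i+\omega_it),\qquad i=1,\dots,n.$$
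For almost every $\theta^*$ and for each $j$, every polynomial of degree at most $M$ is the degree-$M$ Taylor polynomial at $(0,\mathbf 1)$ of
$$W_g(\phi,I)=\int_0^{\mathcal T}g(\xi(t))\,\dot\xi_j(t)\,dt$$
for some $g\in C_c^\infty(\mathbb R^n\setminus\{0\})$. $\square$

*Proof.* *Step 1 (An Arc Visited Once):* Let $\xi^0$ be the curve at $(\phi,I)=(0,\mathbf 1)$, and put $\theta(t)=\theta^*+\omega t$. If $\xi^0(t)=\xi^0(0)$, then for each $i$ either $\omega_it\equiv0$ or $\omega_it\equiv-2\theta_i^*$ modulo $2\pi$.

If the first alternative holds for all $i$, then $t\in\mathcal T\mathbb Z$. If it holds for some but not all $i$, then a component of $\theta^*$ lies in a fixed countable set. If it holds for no $i$, then $-2\theta^*$ lies on the closed curve $\{\omega t\}$ modulo $2\pi$. Since $n\ge2$, the last two cases require $\theta^*$ to lie in a null set.

Choose $\theta^*$ outside this set, with $\sin\theta_i^*\cos\theta_i^*\neq0$ for all $i$. A small ball $O$ around $\xi^0(0)$ then avoids the origin and meets the closed curve in a single short arc, traversed once per period. On this arc, every $\sin\theta_i(t)$ is nonzero.

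*Step 2 (Duality):* Suppose that the conclusion fails. Then some differential functional $\mathcal D=\sum_{|\alpha|\le k}c_\alpha\partial^\alpha|_{(0,\mathbf 1)}$, of exact order $k\le M$, annihilates every $W_g$. Let $p(\eta)=\sum_{|\alpha|=k}c_\alpha\eta^\alpha$, a nonzero polynomial.

For $\kappa\in\mathbb R^n$ with $\kappa\cdot\omega=0$, define on $O$
$$\Psi(\xi)=\sum_i\kappa_i\big(\arccos(\omega_i\xi_i)-\theta_i^*\big),$$
using the branch of $\arccos$ through $\theta_i^*$ in the $i$-th term. On the arc, $\Psi=(\kappa\cdot\omega)t=0$. The gradient of $\Psi(\xi(t))$ with respect to $(\phi,I)$, at $(0,\mathbf 1)$, is
$$\eta(t)=\big(\kappa_1,\dots,\kappa_d,\ -\tfrac12\kappa_1\cot\theta_1(t),\dots,-\tfrac12\kappa_n\cot\theta_n(t)\big).$$
Take $g=\chi\Psi^k$ with $\chi\in C_c^\infty(O)$. Since $\Psi$ vanishes on the arc,
$$0=\mathcal DW_g=k!\int\chi(\xi^0(t))\,\dot\xi^0_j(t)\,p(\eta(t))\,dt .$$
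The function $\chi$ is arbitrary and $\dot\xi_j^0\ne0$ on the arc. Hence $p(\eta(t))=0$ for $t$ near $0$.

*Step 3 (Nonresonance):* Suppose that $\kappa$ has no zero entry, and put
$$q(c)=p\big(\kappa_1,\dots,\kappa_d,-\tfrac12\kappa_1c_1,\dots,-\tfrac12\kappa_nc_n\big).$$
The function
$$q(\cot\theta_1,\dots,\cot\theta_n)\prod_i\sin^M\theta_i$$
is a trigonometric polynomial with frequencies $|m|_\infty\le M$. It vanishes along a segment of the line $\theta^*+\omega t$. By (5), the numbers $m\cdot\omega$ are distinct for these frequencies, so all its coefficients vanish.

Thus $q\equiv0$, which means that $p(\kappa_1,\dots,\kappa_d,\cdot)\equiv0$. The admissible vectors $(\kappa_1,\dots,\kappa_d)$ are dense in $\mathbb R^d$. Hence $p\equiv0$, a contradiction. ∎
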